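\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{theorem}
\theorembodyfont{\rmfamily}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Def}[Lem]{Definition}
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Rem}[Lem]{Remark}
\newtheorem{Ax}[Lem]{Axiom}
\newcommand{\qed}{\hbox{\rule{6pt}{6pt}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Uniqueness theorems for Tsallis relative entropy\\ without symmetry or continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tsallis relative entropy was characterized in {\it S. Furuichi, IEEE Trans. Inform. Theory, Vol.51, pp.3638--3645 (2005)} by continuity, symmetry and an additivity formula with prescribed weights. We improve this theorem in two ways, for strictly positive finite distributions.
{\it Generalization}: Let a nonnegative real function of two distributions vanish exactly when they are equal. Suppose that, whenever the outcomes are cut into two consecutive groups of given probabilities, its value is a strictly increasing function of its values within the groups. Then it is a strictly increasing function of a Tsallis relative entropy of some order $q>0$, taken in one of the two directions. No symmetry, regularity or formula is assumed. We prove the corresponding classification for any number $k\ge2$ of distributions.
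{\it Simplification}: For $q\neq0,1$, Furuichi's additivity formula alone determines Tsallis relative entropy up to a constant factor.
\end{abstract}

\section{Introduction}\label{sec1}
A. Hobson \cite{Hob} characterized relative entropy by axioms that include continuity, symmetry and a grouping rule. S. Furuichi \cite{Fur} extended this theorem to Tsallis relative entropy by putting the weights $c_i^qd_i^{1-q}$ into the grouping rule. T. Leinster \cite{Lei} showed that for $q\ne1$ continuity is unnecessary and that the rule is needed only for product distributions. His proof rests on symmetry and on the prescribed weights. See \cite{ESS} for the general theory of such rules.

Other characterizations leave the rule partly or wholly unspecified. The closest to ours is that of A. F. Shorrocks \cite{Sho}. It concerns inequality indices, which correspond to a uniform second distribution, and it assumes continuity and symmetry. J. E. Foster and A. A. Shneyerov \cite{FS} avoid continuity, but use a linear decomposition rule. Symmetry and a form of continuity are also assumed in \cite[Theorem 7.3.4]{LeiB} and in \cite{Laz}. A different line of work uses rules for product distributions, either within the class of $f$-divergences \cite{CCY} or together with the data processing inequality \cite{MPST,Bal}. There symmetry is built into the hypotheses.

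The present paper shows that symmetry, continuity and the form of the grouping rule can be dispensed with all at once. We ask only that the function be a divergence (nonnegative, and zero exactly at equal distributions) and that it depend on two groups of outcomes in a strictly increasing way through its values on them. Symmetry, the parameter $q$ and the weights are then consequences. Without symmetry a pair of distributions is a polygonal path rather than a measure on likelihood ratios, and the main work is a geometric argument that extracts continuity from the ordering of these paths. The argument applies to any number $k\ge2$ of distributions. We also show that, when the weights are prescribed and $q\ne0,1$, two of Furuichi's three conditions can be deleted with nothing put in their place.

Section \ref{sec2} contains definitions and notation, and Section \ref{sec3} reviews the known theorems. In Section \ref{sec4} the main theorem is proven, the scale function $\psi$ appearing in it is characterized, and zero probabilities are treated. In Section \ref{sec5} the uniqueness theorem is derived from the additivity formula alone.

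\section{Tsallis relative entropy and its extension to several distributions}\label{sec2}
Unless stated otherwise, a distribution is a finite sequence of strictly positive numbers with sum $1$. Length one is allowed.

\subsection{Definitions}
\begin{Def}
For distributions $A=(a_i)$ and $B=(b_i)$ of the same length, Tsallis relative entropy is
\[
D_q(A|B)=\frac{1-\sum_i a_i^qb_i^{1-q}}{1-q}\quad(q\ne1),\qquad D_1(A|B)=\sum_i a_i\log\frac{a_i}{b_i}.
\]
\end{Def}

Fix $k\geq2$. A {\it tuple} $\bA=(A_1,\dots,A_k)$ consists of distributions $A_j=(a_{j,1},\dots,a_{j,n})$ of a common length $n\ge1$.

\begin{Def}
The family $\mathcal T_k$ consists of the following functions $T$ of a tuple, each with a {\it weight} $M$ on $(0,\infty)^k$.
\begin{itemize}
\item[(i)] $T(\bA)=\bigl|\sum_i\prod_j a_{j,i}^{\alpha_j}-1\bigr|$, where the $\alpha_j$ are nonzero, $\sum_j\alpha_j=1$, and either all of them or exactly one of them is positive. The weight is $M(c)=\prod_jc_j^{\alpha_j}$.
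\item[(ii)] $T(\bA)=\sum_{l\ne j}\beta_lD_1(A_j|A_l)$, where $j$ is fixed, $\beta_l>0$ and $\sum_{l\neq j}\beta_l=1$. The weight is $M(c)=c_j$.
\end{itemize}
\end{Def}
Up to positive factors, the members of $\mathcal T_2$ are $D_q(A|B)$ and $D_q(B|A)$ with $q>0$.

For $c\in(0,1)^k$ and tuples $\bA,\bA'$ of arbitrary lengths, let $\bA\oplus_c\bA'$ be the tuple whose $j$th member is $(c_jA_j,(1-c_j)A'_j)$. Let $\mathbf C_c$ be the tuple with members $(c_j,1-c_j)$, and put $\one=(1,\dots,1)$.

\begin{Prop}\label{basic}
Every $T\in\mathcal T_k$ has the following properties.
\begin{itemize}
\item[(1)] (Positivity) $T(\bA)\geq0$, with equality if and only if $A_1=\dots=A_k$.
\item[(2)] (Grouping) $T(\bA\oplus_c\bA')=T(\mathbf C_c)+M(c)T(\bA)+M(\one-c)T(\bA')$.
\item[(3)] (Range) The range of $T$ is an interval $[0,\omega)$ with $0<\omega\le\infty$.
\end{itemize}
\end{Prop}

{\it Proof:}
In case (ii), (1) and (2) are the usual properties of $D_1$. In case (i), H\"older's inequality or its reverse form gives (1), and shows that the expression inside the absolute value has a fixed sign. Then (2) follows by expansion. The range is an interval because the tuples of each length form a connected set on which $T$ is continuous and takes the value $0$. It has no maximum, by (1) and (2), since splitting one outcome in unequal proportions increases $T$.
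\hfill\qed

\subsection{Words}\label{words}
Put $K=(0,\infty)^k$. Elements of $K$ are called {\it cells}, and they are multiplied and divided coordinatewise. A {\it word} $P=[v_1,\dots,v_n]$ is a nonempty finite sequence of cells. Its {\it total} is $|P|=v_1+\dots+v_n$, and its {\it chord} is the one-cell word $\bar P=[\,|P|\,]$. A word is {\it bent} if its cells are not all parallel. We write $PQ$ for concatenation, and $\gamma P=[\gamma v_1,\dots,\gamma v_n]$ for $\gamma\in K$. The letters $U,V$ denote words or the empty sequence.

A word determines the tuple whose $i$th outcome has the probabilities $v_i/|P|$. Thus a function $D$ of tuples is the same thing as a function of words satisfying
\begin{equation}\label{scale}
D(\gamma P)=D(P)\qquad(\gamma\in K).
\end{equation}
The word is bent exactly when the distributions are not all equal. By Eq.(\ref{scale}), every value of $D$ is taken on a word of any prescribed total.

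\section{Review of the known uniqueness theorems}\label{sec3}
\begin{Ax}{\bf (Generalized Hobson's axiom \cite{Fur})}\label{hob}
\begin{itemize}
\item[(R1)] {\it Continuity}: $D(A|B)$ is continuous for each length.
\item[(R2)] {\it Symmetry}: $D(A|B)$ is unchanged when one permutation is applied to both $A$ and $B$.
\item[(R3)] {\it Generalized additivity}: For all $n,m\ge1$, if $A$ and $B$ are cut into $n$ consecutive blocks of length $m$, with block probabilities $c_i,d_i$ and conditional distributions $A^{(i)},B^{(i)}$, then
\[
D(A|B)=D(c_1,\dots,c_n|d_1,\dots,d_n)+\sum_{i=1}^nc_i^qd_i^{1-q}D(A^{(i)}|B^{(i)}).
\]
\end{itemize}
\end{Ax}
For $q\ne1$, Furuichi \cite[Theorem IV.3]{Fur} derived from these conditions that $D$ is a constant multiple of $D_q$. Leinster \cite[Theorem 4.1]{Lei} derived the same conclusion from (R2) and the case of (R3) in which $(A^{(i)},B^{(i)})$ does not depend on $i$. Both authors admit zero probabilities and use them in their proofs.

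We shall use the following solution of the generalized associativity equation. It is closely related to Gorman's theorem on separable preferences \cite{Gor}.

\begin{The}{\bf (Maksa \cite{Mak})}\label{maksa}
Let $J_1,J_2,J_3$ be open real intervals. Let $G_1,G_2,H_1,H_2$ be real functions on $J_1\times J_2$, $J_2\times J_3$, $G_1(J_1\times J_2)\times J_3$ and $J_1\times G_2(J_2\times J_3)$, respectively, all continuous and strictly increasing in each variable. If
\[
H_1(G_1(x,y),z)=H_2(x,G_2(y,z))
\]
on $J_1\times J_2\times J_3$, then this common value equals $\chi(\xi(x)+\eta(y)+\zeta(z))$ for some continuous strictly increasing functions $\chi,\xi,\eta,\zeta$.
\end{The}

\section{Axiomatic characterization of Tsallis relative entropy by an ordinal axiom}\label{sec4}
\subsection{Uniqueness theorem}
Let $D$ be a real function on the tuples of all lengths, and let $I$ be its range.

\begin{Ax}{\bf (Ordinal grouping axiom)}\label{ord}
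\begin{itemize}
\item[(O1)] {\it Positivity}: $D(\bA)\ge0$, with equality if and only if $A_1=\dots=A_k$.
\item[(O2)] {\it Grouping}: For each $c\in(0,1)^k$ there is a function $\Phi_c:I\times I\to I$, strictly increasing in each variable, such that for all tuples $\bA,\bA'$,
\[
D(\bA\oplus_c\bA')=\Phi_c(D(\bA),D(\bA')).
\]
\end{itemize}
\end{Ax}
The two groups in (O2) may have different lengths, and outcomes are never reordered. Nothing is assumed about the dependence of $\Phi_c$ on $c$, and $D$ is not assumed measurable.

\begin{The}\label{main}
Let $k\ge2$. Conditions (O1) and (O2) hold if and only if
\[
D=\psi\circ T
\]
for some $T\in\mathcal T_k$ and some strictly increasing real function $\psi$ on the range of $T$ with $\psi(0)=0$. The pair $(T,\psi)$ is unique. In particular, $D$ is then symmetric in the outcomes, and for $k=2$ it is a strictly increasing function of $D_q(A|B)$ or of $D_q(B|A)$ for some $q>0$.
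\end{The}

Sufficiency follows from Proposition \ref{basic}. In the next two subsections we assume (O1) and (O2).

\subsection{Derivation of continuity}
We write $P\preceq Q$ if $|P|=|Q|$ and $D(P)\le D(Q)$, and we define $\prec$ and $\sim$ in the same way. Conditions (O2) and (O1) give two rules, which will be used constantly.
\begin{itemize}
\item[(W1)] $P\preceq Q$ if and only if $UPV\preceq UQV$.
\item[(W2)] $\bar P\preceq P$, and $\bar P\prec P$ if and only if $P$ is bent.
\end{itemize}
Thus merging consecutive cells never increases $D$, and dividing a cell into parallel cells does not change it. The function obtained from $D$ by reading words backwards also satisfies Axiom \ref{ord}, so each statement below has a mirror image.

Continuity will come from the fact that there is no uncountable family of disjoint nonempty open real intervals. This is the idea of Debreu's proof that the lexicographic order has no utility function \cite{Deb}.

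Let $\Pi$ be the plane spanned by two nonparallel cells. Choose linear coordinates on $\Pi$ whose abscissa is the sum of the $k$ components. The cells in $\Pi$ are the vectors with positive abscissa whose slope lies in a certain open interval $S$. A word $P$ in $\Pi$, drawn as a path from the origin, is the graph of a piecewise linear function $g_P$, and $D(P)$ depends only on $g_P$. We call $P$ {\it concave} if $g_P$ is concave. Since the sign of the ordinate is at our disposal, any given two-cell word can be made concave. For words in $\Pi$ with a common total, $P_n\to P$ means that $g_{P_n}\to g_P$ uniformly and that all slopes lie in one compact subset of $S$.

\begin{Lem}\label{nest}
If $P,Q$ are concave words in $\Pi$ with $|P|=|Q|$ and $g_P\le g_Q$, then $P\preceq Q$.
\end{Lem}

{\it Proof:}
Write $g_P$ as a minimum of affine functions $\ell_1,\dots,\ell_m$. Starting from $g_Q$, take the minimum with $\ell_1,\dots,\ell_m$ in turn. Each step keeps the function concave, fixes the endpoints, and either does nothing or replaces an arc by its chord. The final function is $g_P$.
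\hfill\qed

\begin{Lem}\label{conv}
Let $P_n\to P$ be concave words in $\Pi$, and let $Q$ be any word. If $P\prec Q$, then $P_n\prec Q$ for all large $n$. If $Q\prec P$, then $Q\prec P_n$ for all large $n$.
\end{Lem}

{\it Proof:}
Choose cells $e,f\in\Pi$ whose slopes are respectively above and below all slopes of the $P_n$ and of $P$. Let $r\in\Pi$ have abscissa $0$ and ordinate $1$. For $t$ in a small interval $(0,t_0)$ put
\[
C_t(R)=[e+tr]\,R\,[f-tr].
\]
The words $C_t(P)$ and $C_t(P_n)$ are concave with a common total, and increasing $t$ translates their middle parts upwards. Hence, for fixed $s<t$ and all large $n$, Lemma \ref{nest} gives
\[
C_s(P_n)\preceq C_t(P),\qquad C_s(P)\preceq C_t(P_n).
\]
If $P\prec Q\preceq P_n$ for infinitely many $n$, it follows that $C_s(P)\prec C_s(Q)\preceq C_t(P)$ for all $s<t$. The intervals $(D(C_t(P)),D(C_t(Q)))$ are then nonempty and disjoint, which is impossible. If $P_n\preceq Q\prec P$ for infinitely many $n$, then $C_s(P)\preceq C_t(Q)\prec C_t(P)$ for all $s<t$, which is impossible for the same reason.
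\hfill\qed

The next two lemmas allow us to pass from concave words to arbitrary ones. The first says that every strict inequality leaves room for an extra bend. The second moves a bend along a word.

\begin{Lem}\label{room}
Let $X\prec Y$ and let $f_0$ be a cell. There are a cell $f$ parallel to $f_0$ and a bent word $Z$, with $|Z|$ not parallel to $f$, such that $Z[f]X\prec\bar Z[f]Y$.
\end{Lem}

{\it Proof:}
Take a cell $e$ not parallel to $f_0$, and put $R_t=[e+tf_0,(1-t)f_0]$ for $0<t<1$. Two of the nonempty intervals $(D(R_tX),D(R_tY))$ must meet, so $R_sX\prec R_tY$ for some $s<t$. Take $Z=[e+sf_0,(t-s)f_0]$ and $f=(1-t)f_0$.
\hfill\qed

\begin{Lem}\label{move}
For any bent word $Z$, any $U$ and any cell $w$, there is a bent word $Z'$ with total $w$ such that $\bar ZUZ'\prec ZU[w]$.
\end{Lem}

{\it Proof:}
We first show that
\begin{equation}\label{step}
[v,w]\prec Q\quad\Longrightarrow\quad[v]Z'\prec Q\ \text{ for some bent }Z'\text{ with total }w.
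\end{equation}
If $v,w$ are not parallel, make $[v,w]$ concave and take $Z'=[\varepsilon v,w-\varepsilon v]$. The words $[v]Z'$ are concave and tend to $[v,w]$ as $\varepsilon\downarrow0$, so Lemma \ref{conv} applies.

Suppose that $v,w$ are parallel. The mirror image of Lemma \ref{room} gives $[v,w,f]Z_0\prec Q[f]\bar Z_0$, with $Z_0$ bent and $f$ parallel to neither $w$ nor $|Z_0|$. Apply the mirror image of the nonparallel case twice. From $[f]\bar Z_0\prec[f]Z_0$ we obtain a bent $Z_1$ with $Z_1\bar Z_0\prec[f]Z_0$. From $[w,f]\prec[w]Z_1$ we obtain a bent $Z'$ with $Z'[f]\prec[w]Z_1$. Therefore
\[
[v]Z'[f]\bar Z_0\prec[v,w]Z_1\bar Z_0\prec[v,w,f]Z_0\prec Q[f]\bar Z_0,
\]
and cancellation proves (\ref{step}).

For empty $U$, the lemma is (\ref{step}) with $v=|Z|$ and $Q=Z[w]$. For $U=[u]U'$, choose a bent $Z_2$ with $\bar ZZ_2\prec Z[u]$, and by induction on the length a bent $Z'$ with $[u]U'Z'\prec Z_2U'[w]$. Then $\bar ZUZ'\prec\bar ZZ_2U'[w]\prec ZU[w]$.
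\hfill\qed

\begin{Lem}\label{context}
\begin{itemize}
\item[(1)] If $UPV\prec Q$, then $UP^+V\prec Q$ for some $P^+\succ P$.
\item[(2)] If $Q\prec UPV$ and $P$ is bent, then $Q\prec UP^-V$ for some $P^-\prec P$.
\end{itemize}
\end{Lem}

{\it Proof:}
(1) By absorbing cells into $V$, we may assume $P=[w]$. Lemmas \ref{room} and \ref{move} give bent words $Z,Z'$ with
\[
\bar Z[f]UZ'V\prec Z[f]U[w]V\prec\bar Z[f]Q.
\]
Take $P^+=Z'$.

(2) Some two adjacent cells of $P$ are nonparallel. By absorbing the other cells into $U,V$ and halving a cell, we may assume $P=[u,u,w]$ with $u,w$ nonparallel. Make this word concave. Lemmas \ref{room} and \ref{move} give bent words $Z,Z'$ with $|Z'|=u$ and
\begin{equation}\label{two}
Z[f]Q\prec\bar Z[f]UPV,\qquad\bar Z[f]UZ'\prec Z[f]U[u].
\end{equation}
Since $[u]\prec Z'$, Lemma \ref{conv} allows us to fix a small $\varepsilon>0$ with $[u-\varepsilon w,\varepsilon w]\prec Z'$. Put $R_\tau=[(1-\tau)u,\tau u+w]$ for $0<\tau<1$. Then $R_\tau\prec[u,w]$ and
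\[
Z'R_\tau\succeq[u-\varepsilon w,\ \varepsilon w+(1-\tau)u,\ \tau u+w].
\]
The word on the right is concave for small $\tau$. As $\tau\downarrow0$ it tends to $[u-\varepsilon w,u+\varepsilon w,w]\succ P$. By Lemma \ref{conv}, $P\prec Z'R_\tau$ for some $\tau$. With (\ref{two}) this gives
\[
Z[f]Q\prec\bar Z[f]UZ'R_\tau V\prec Z[f]U[u]R_\tau V.
\]
Take $P^-=[u]R_\tau$.
\hfill\qed

\begin{Prop}\label{cont}
There is an increasing bijection $\iota:I\to[0,\infty)$. When $D$ is replaced by $\iota\circ D$, all the functions $\Phi_c$ are continuous.
\end{Prop}

{\it Proof:}
Give $I$ its order topology. For fixed $U,V$ and fixed $|P|$, the map $D(P)\mapsto D(UPV)$ is a strictly increasing map of $I$ into itself. By Lemma \ref{context} the preimages of open rays are open, so this map is continuous. (If $P$ is not bent, then $D(P)=\min I$, and part (2) is not needed.)

Let $v,w$ be nonparallel. By Lemma \ref{conv}, the map $\theta\mapsto D([v+\theta w,(1-\theta)w])$ is continuous from $[0,1]$ to $I$, where the zero vector is omitted at $\theta=1$. Composing it with a map of the preceding paragraph gives a path in $I$ from $D([v,w]V)$ to $D([v+w]V)$. For parallel $v,w$ these two values are equal. By induction on the length of a word, every point of $I$ is joined to $0$ by a path.

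Thus $I$ is connected. It is separable, because the order topology is coarser than the topology inherited from the real line. It has a least element, and by (W1) and (W2) it has no greatest element. Cantor's characterization of the order type of a real interval now gives $\iota$. After the replacement, each $\Phi_c$ is separately continuous by the first paragraph. Being monotone in each variable, it is jointly continuous.
\hfill\qed

\subsection{Proof of Theorem \ref{main}}
By Proposition \ref{cont} we may assume that $I=[0,\infty)$ and that each $\Phi_c$ is continuous.

{\it Step 1: The grouping rule becomes linear after a change of scale.}
For cells $u,v$ put $x*_{u,v}y=\Phi_{u/(u+v)}(x,y)$. This is $D(PQ)$ for words with totals $u,v$ and values $x,y$. Hence
\begin{equation}\label{assoc}
(x*_{u,v}y)*_{u+v,w}z=x*_{u,v+w}(y*_{v,w}z).
\end{equation}
Call continuous strictly increasing functions $\xi,\eta$ the {\it left and right generators} of an operation $*$ on an open rectangle if $x*y$ is a strictly increasing function of $\xi(x)+\eta(y)$ there. Each generator is unique up to an increasing affine transformation. Indeed, two choices lead to Pexider's equation $h(s+t)=h_1(s)+h_2(t)$ on a rectangle, whose continuous solutions are affine.

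Apply Theorem \ref{maksa} to Eq.(\ref{assoc}) on $(0,\infty)^3$. Fixing $z$ shows that $\xi,\eta$ generate $*_{u,v}$, and fixing $x$ shows that $\eta,\zeta$ generate $*_{v,w}$. Thus, for all $u,v,w$, the right generator of $*_{u,v}$ is the left generator of $*_{v,w}$. The latter is therefore independent of $w$. Since $*_{v,w}=*_{\one,w/v}$, it is also independent of $v$. Consequently all these generators are affine transforms of one function $\varphi$.

Let $J$ be the range of $*_{u,v}$ on $(0,\infty)^2$, and define $\delta$ on $J$ by $\delta(x*_{u,v}y)=\xi(x)+\eta(y)$. This is an increasing bijection between intervals, so it is continuous. By Eq.(\ref{assoc}), $\delta$ and $\zeta$ generate $*_{u+v,w}$ on $J\times(0,\infty)$. Hence $\delta$ too is an affine transform of $\varphi$, and we obtain
\[
\varphi(x*_{u,v}y)=\nu(u,v)+\lambda(u,v)\varphi(x)+\mu(u,v)\varphi(y)\qquad(x,y>0)
\]
with $\lambda,\mu>0$. Since $0*_{u,v}y>0$, letting $x\downarrow0$ shows that $\varphi(0+)$ is finite. Normalize $\varphi(0)=\varphi(0+)=0$. The identity extends to $x,y\geq0$ by continuity. So $E=\varphi\circ D$ satisfies (O1) and
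\begin{equation}\label{lin}
E(PQ)=E([u,v])+\lambda(u,v)E(P)+\mu(u,v)E(Q),\qquad u=|P|,\ v=|Q|.
\end{equation}

{\it Step 2: The coefficients come from one multiplicative function.}
Expand $E(PQR)$ in two ways, for totals $u,v,w$. Comparing the coefficients of $E(P)$, $E(R)$ and $E(Q)$ gives
\begin{gather*}
\lambda(u+v,w)\lambda(u,v)=\lambda(u,v+w),\qquad\mu(u+v,w)=\mu(u,v+w)\mu(v,w),\\
\lambda(u+v,w)\mu(u,v)=\mu(u,v+w)\lambda(v,w).
\end{gather*}
By Eq.(\ref{scale}) we can write $\lambda(u,v)=M(u/(u+v))$ and $\mu(u,v)=M'(v/(u+v))$. The first two identities say that $M$ and $M'$ are multiplicative on $(0,1)^k$, so they extend to homomorphisms $K\to(0,\infty)$. For $\ell=\log(M/M')$, the third identity reads
\[
\ell(u+v)-\ell(v)=\ell(u+v+w)-\ell(v+w).
\]
Any two cells have a common strict upper bound, so the left side is independent of $v$. Taking $v=u$ shows that it equals $\ell(2\cdot\one)$. Thus $\ell$ is constant on $(1,\infty)^k$. Since $\ell(\gamma^2)=2\ell(\gamma)$, the constant is $0$, and $M=M'$.

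Put $F(P)=M(|P|)E(P)$, and write $F(v_1,\dots,v_n)$ for $F([v_1,\dots,v_n])$. Then
\begin{equation}\label{F}
F(PQ)=F(|P|,|Q|)+F(P)+F(Q),\qquad F(\gamma P)=M(\gamma)F(P).
\end{equation}
It follows that
\begin{equation}\label{sub}
F(UPV)=F(U\bar PV)+F(P).
\end{equation}

{\it Step 3: Symmetry.}
Let $u,v$ be nonparallel, and put $m=M(2\cdot\one)$. Evaluate $F(u,u,v,v)$ and $F(u,v,u,v)$, first by cutting the word in half and then by merging the two middle cells. Since $F$ vanishes on words that are not bent, we get
\[
mF(u,v)=F(u,u+v,v)+F(u,v),\qquad 2F(u,v)=F(u,u+v,v)+F(v,u).
\]
Hence $(m-2)F(u,v)=F(u,v)-F(v,u)$. Interchanging $u,v$ and adding gives $(m-2)(F(u,v)+F(v,u))=0$. By (O1), $m=2$, and so $F(u,v)=F(v,u)$. By Eq.(\ref{sub}), $F$ is invariant under adjacent transpositions, and therefore under all permutations.

{\it Step 4: Reduction to a sum.}
We now write $F(u,v)$ as a coboundary, as in \cite{JKT}, by a construction that respects homogeneity. Fix cells $e_1,\dots,e_k$ forming a basis of $\mathbb R^k$. For a cell $v=\sum_jt_je_j$ and large $s$ put
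\[
N(v)=F(v,se_1,\dots,se_k)-F((s+t_1)e_1,\dots,(s+t_k)e_k).
\]
By Eq.(\ref{F}), if $|P|=|Q|$ and $|P'|=|Q'|$, then
\[
F(PP')-F(QQ')=F(P)-F(Q)+F(P')-F(Q').
\]
We may also permute cells and merge parallel ones. Appending $[s'e_1,\dots,s'e_k]$ to both words therefore shows that $N(v)$ does not depend on $s$. Adding the expressions for $N(u)$ and $N(v)$, and merging $u$ with $v$ by Eq.(\ref{sub}), gives
\begin{equation}\label{cob}
F(u,v)=N(u)+N(v)-N(u+v).
\end{equation}
By induction, $F(v_1,\dots,v_n)=\sum_iN(v_i)-N(\sum_iv_i)$.

The definition gives $N(tv)=M(t\one)N(v)$ for $t>0$, and $N$ is not identically zero by (O1). Applying Eq.(\ref{cob}) to parallel cells shows that the positive function $t\mapsto M(t\one)$ is additive, so $M(t\one)=t$. Thus $N$ is homogeneous of degree one. It is subadditive because $F\ge0$. Hence it is convex, and so continuous on $K$. Then $M(\gamma)=F(\gamma u,\gamma v)/F(u,v)$, for fixed nonparallel $u,v$, is continuous too. We conclude that $M(\gamma)=\prod_j\gamma_j^{\alpha_j}$ with $\sum_j\alpha_j=1$.

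{\it Step 5: Determination of $N$.}
By Eqs.(\ref{F}) and (\ref{cob}), $N(\gamma v)-M(\gamma)N(v)$ is additive and continuous in $v$. So it is a linear form in $v$, with coefficients $\ell_1(\gamma),\dots,\ell_k(\gamma)$ continuous in $\gamma$. Expanding $N(\gamma\gamma'v)$ gives
\[
\ell_j(\gamma\gamma')=M(\gamma)\ell_j(\gamma')+\gamma'_j\ell_j(\gamma).
\]
The left side is symmetric in $\gamma,\gamma'$, so $(M(\gamma)-\gamma_j)\ell_j(\gamma')=(M(\gamma')-\gamma'_j)\ell_j(\gamma)$. If $M$ is not the $j$th coordinate function, then $\ell_j(\gamma)$ is a constant multiple of $M(\gamma)-\gamma_j$. If it is, then $\ell_j(\gamma)/\gamma_j$ is a continuous homomorphism $K\to\mathbb R$, hence a linear combination of the $\log\gamma_l$. We substitute these forms into $N(\gamma)=M(\gamma)N(\one)+\sum_j\ell_j(\gamma)$, noting that a linear summand of $N$ does not affect $F$.

Suppose that $M(\gamma)=\gamma_j$. By the homogeneity of $N$, the coefficients of the logarithms sum to zero. So, up to a linear summand, $N(\gamma)=\sum_{l\ne j}\beta_l\gamma_j\log(\gamma_j/\gamma_l)$, and $E=\sum_{l\ne j}\beta_lD_1(A_j|A_l)$. Applying (O1) to a tuple in which only $A_l$ differs from the others gives $\beta_l>0$.

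Suppose that $M$ is not a coordinate function. Then $N=\kappa M$ up to a linear summand, and $E=\kappa(\sum_i\prod_ja_{j,i}^{\alpha_j}-1)$ with $\kappa\ne0$. The same test tuples show that every $\alpha_l$ is nonzero. Convexity of $N$ at $\one$ requires
\[
\kappa\Bigl\{\Bigl(\sum_j\alpha_jh_j\Bigr)^2-\sum_j\alpha_jh_j^2\Bigr\}\ge0\qquad(h\in\mathbb R^k).
\]
If $\kappa<0$, coordinate vectors $h$ show that all $\alpha_j$ are positive. If $\kappa>0$, only one $\alpha_j$ can be positive. Otherwise a nonzero $h$ supported on two such indices, with $\sum_j\alpha_jh_j=0$, would violate the inequality.

In both cases $E$ is a positive multiple of some $T\in\mathcal T_k$, and so $D=\psi\circ T$.

{\it Step 6: Uniqueness.}
Suppose $T'=h\circ T$, with $T,T'\in\mathcal T_k$ and $h$ strictly increasing. Proposition \ref{basic}(2) with $c=\frac12\one$ gives $h(\frac{x+y}2)=\frac12(h(x)+h(y))$, and $h(0)=0$. So $h$ is linear. The same proposition then shows that $T$ and $T'$ have the same weight, and the normalizations give $T=T'$. This also determines $\psi$.
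\hfill\qed

\begin{Rem}
Strictness is needed in (O2). The function $\log\max_i(a_i/b_i)$ satisfies (O1) and a grouping rule with nondecreasing $\Phi_c$, but is not of the above form. Condition (O1) cannot be omitted either, since the Shannon entropy of $A$ satisfies (O2).
\end{Rem}

\subsection{Characterization of $\psi$}
\begin{Prop}
Let $D=\psi\circ T$ be as in Theorem \ref{main}.
\begin{itemize}
\item[(1)] If $\Phi_c$ is affine for the single value $c=\frac12\one$, then $D$ is a positive multiple of $T$.
\item[(2)] If $D$ is additive on product distributions, then $D$ is a positive multiple of $|\log\sum_i\prod_ja_{j,i}^{\alpha_j}|$ in case (i), and of $T$ in case (ii).
\end{itemize}
\end{Prop}

{\it Proof:}
(1) We have $\psi(\frac{x+y}2)=w_0+w_1\psi(x)+w_2\psi(y)$ with constants $w_i$. Setting $x=y=0$ gives $w_0=0$. Interchanging $x,y$ gives $w_1=w_2$, and $x=y$ gives $w_1=\frac12$. A monotone solution of Jensen's equation that vanishes at $0$ is linear.

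(2) The stated quantity is additive on products, has range $[0,\infty)$, and is a strictly increasing function of $T$. As a function of this quantity, $D$ is monotone and additive, hence linear.
\hfill\qed

For $k=2$, part (1) shows that (O1) and a linear grouping rule with {\it arbitrary} positive weights single out the positive multiples of Tsallis relative entropy, in one of the two directions. The weights are then forced to be $c_i^qd_i^{1-q}$ for some real $q$. Part (2) singles out R\'enyi divergence in the same way.

\subsection{Zero probabilities}
If $A$ may contain zeros, one more condition is needed, and the direction becomes determined.

\begin{The}\label{zero}
Let $D(A|B)$ be a real function on all pairs in which $B$ is strictly positive and $A$ may contain zeros. Then $D$ satisfies (O1), (O2) and
\begin{itemize}
\item[(O3)] merging two adjacent outcomes with $a_i=a_{i+1}=0$ does not change $D$
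\end{itemize}
if and only if $D(A|B)=\psi(D_q(A|B))$ for some $q>0$ and some strictly increasing $\psi$ with $\psi(0)=0$.
\end{The}

{\it Proof:}
Sufficiency is checked as before. For necessity, Theorem \ref{main} gives $D=\psi\circ T$ on positive pairs, where $T$ has weight $M(a,b)=a^qb^{1-q}$ for some real $q$. Words may now contain {\it null cells} $o_t=(0,t)$, provided that their total lies in $K$. Call a word {\it ordinary} if it has no null cell, and {\it bounded} if it is $\preceq$ some ordinary word. Rules (W1) and (W2), and hence Lemma \ref{room}, remain valid. (If $U$ or $V$ consists of null cells, attach a cell of $K$ on its outer side and then cancel it.)

{\it Every word is bounded.} Suppose first that no word $[v,o_t]$ is bounded. Take ordinary words $X\prec Y$ with total $\one$, and put $X_t=(1,1-t)X$ and $Y_t=(1,1-t)Y$. For $0<s<t<1$, (O3) gives
\[
X_s[o_s]\prec Y_s[o_s]\prec[(1,1-t),o_{t-s},o_s]\preceq X_t[o_t].
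\]
This produces uncountably many disjoint intervals, which is impossible. So some $[(a,b),o_t]$ is bounded. This property depends only on the ratio $t/b$, and subdividing $(a,b)$ shows that it passes to smaller ratios. Next, $T([(1-\varepsilon,\varepsilon),(\varepsilon,1-\varepsilon)])\to\omega$ as $\varepsilon\downarrow0$. Hence a bounded word $[(a,b),o_t]$ is $\preceq$ an ordinary word $[v,(a',b')]$ with $b'\ge b$. Then $[(a,b),o_{2t}]\preceq[v,(a',b'),o_t]$ is bounded as well. Thus all words $[v,o_t]$ are bounded, and so are their mirror images. After merging null cells and subdividing a cell, any word is a concatenation of words $[v]$, $[v,o_t]$ and $[o_t,v]$. So every word is bounded.

{\it The order $q$ is positive.} We have $[v,o_t]\succeq[(1-\varepsilon)v,\varepsilon v+o_t]$. If $q\le0$, the value of $T$ on the right tends to infinity as $\varepsilon\downarrow0$, which contradicts boundedness. So $q>0$, and $T$ is a positive multiple of $D_q(A|B)$. We extend $T$ to all words by this formula.

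{\it Every word $P$ is equivalent to an ordinary word.} Below, $Q$ runs over the ordinary words with total $|P|$. Put $\tau=\inf\{T(Q):P\preceq Q\}$, and choose such a word $Q_0$ of total $|P|$ with $T(Q_0)=\tau$. If $Q_0\prec P$, Lemma \ref{room} gives $Z[f]Q_0\prec\bar Z[f]P\preceq\bar Z[f]Q$ whenever $T(Q)>\tau$. If $P\prec Q_0$, then $\tau>0$, and it gives $Z[f]Q\prec Z[f]P\prec\bar Z[f]Q_0$ whenever $T(Q)<\tau$. In either case let $T(Q)\to\tau$. By Proposition \ref{basic}(2), we get $T(Z[f]Q_0)\le T(\bar Z[f]Q_0)$, which is false. Hence $P\sim Q_0$.

It follows that $\psi^{-1}\circ D$ is defined on all words and obeys the grouping rule of $T$. Therefore
\[
G(P)=M(|P|)\{\psi^{-1}(D(P))-T(P)\}
\]
vanishes on ordinary words and satisfies $G(PP')=G(P)+G(P')$ and $G(\gamma P)=M(\gamma)G(P)$. So $G([v,o_t])=G([v,o_t,w])=G([o_t,w])$, and this number depends only on $t$. The scaling $\gamma=(2,1)$ fixes $o_t$ and multiplies the number by $2^q$, so the number is zero. The decomposition of words used above now gives $G=0$.
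\hfill\qed

\begin{Rem}
Condition (O3) cannot be omitted. The function $\#\{i:a_i=0\}+D_1/(1+D_1)$ satisfies (O1) and (O2), but not (O3).
\end{Rem}

\section{Simplification of the generalized Hobson's axiom}\label{sec5}
Theorem \ref{main} assumes positivity and uses groups of unequal lengths, neither of which appears in Axiom \ref{hob}. When the weights are prescribed, both can be avoided.

\begin{The}\label{simple}
Let $q\ne0,1$ be real, and let $D$ be a real function on pairs of strictly positive distributions. Then the following are equivalent.
\begin{itemize}
\item[(1)] $D$ satisfies (R1), (R2) and (R3).
\item[(2)] $D$ satisfies (R3).
\item[(3)] $D=\lambda D_q$ for a real constant $\lambda$.
\end{itemize}
If $q>0$, the same holds when $A$ may contain zeros, the terms with $c_i=0$ being omitted from (R3).
\end{The}

{\it Proof:}
Only (2)$\Rightarrow$(3) needs proof. We use words with $k=2$, and put $M(a,b)=a^qb^{1-q}$ and $F(P)=M(|P|)D(P)$. The function $M$ is not additive, because $q\ne0,1$. We have $F(\gamma P)=M(\gamma)F(P)$, and (R3) says that
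\begin{equation}\label{eq}
F(P_1\cdots P_n)=F(|P_1|,\dots,|P_n|)+\sum_iF(P_i)
\end{equation}
for words $P_i$ of equal length. Cutting six cells into two blocks and into three blocks gives
\begin{align}
&F(v_1+v_2+v_3,v_4+v_5+v_6)+F(v_1,v_2,v_3)+F(v_4,v_5,v_6)\nonumber\\
&\quad=F(v_1+v_2,v_3+v_4,v_5+v_6)+F(v_1,v_2)+F(v_3,v_4)+F(v_5,v_6).\label{six}
\end{align}
So $F(v_1,v_2,v_3)-F(v_1,v_2)$ depends on $v_1,v_2$ only through their sum, and similarly at the other end. Hence there are functions $g,h$, with the same homogeneity as $F$, such that
\begin{align}
F(u,v,w)&=F(u,v)+F(u+v,w)+g(u+v,w)\nonumber\\
&=F(v,w)+F(u,v+w)+h(u,v+w).\label{three}
\end{align}
Put $s=v_1+v_2$, $u=v_3$, $v=v_4$ and $w=v_5+v_6$. Then Eq.(\ref{six}) becomes
\[
F(s+u,v+w)+F(s,u)+g(s,u)+F(v,w)+h(v,w)=F(s,u+v,w)+F(u,v).
\]
Expand $F(s,u+v,w)$ by the first line of Eq.(\ref{three}). Then use the equality of its two lines for the triples $(s,u,v)$ and $(s+u,v,w)$. All terms in $F$ cancel, and we are left with
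\begin{equation}\label{gh}
g(s,u)-g(s+u,v)+h(s,u+v)=h(s+u,v+w)-h(v,w).
\end{equation}

The left side does not contain $w$. So the increment $H_r(v,w)=h(v,w+r)-h(v,w)$ satisfies $H_r(v,w)=H_r(t,v+w)$ for all cells $r,t,v,w$. Applying this twice gives $H_r(v,w)=H_r(\one,t+v+w)$, where $t+v+w$ can be any sufficiently large cell. Thus $H_r$ depends only on $r$. It is additive in $r$, and homogeneity gives $H_r=M(r)H_{\one}$. Since $M$ is not additive, $H_r=0$. Hence $h(v,w)$ is independent of $w$, and $h(v,w)=\kappa M(v)$ for a constant $\kappa$. Reading words backwards gives $g(v,w)=\kappa'M(w)$. Now Eq.(\ref{gh}) reads
\[
\kappa'M(u)-\kappa'M(v)+\kappa M(s)=\kappa M(s+u)-\kappa M(v).
\]
Varying $v$ gives $\kappa=\kappa'$, and nonadditivity then gives $\kappa=0$. So $g=h=0$, and Eq.(\ref{three}) is the cocycle equation
\begin{equation}\label{coc}
F(u,v)+F(u+v,w)=F(v,w)+F(u,v+w).
\end{equation}

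It is classical (see \cite{ESS}) that $\Lambda(u,v)=F(u,v)-F(v,u)$ is then additive in each variable. To see this, add Eq.(\ref{coc}) for $(u,v,w)$ and $(w,u,v)$, and subtract it for $(u,w,v)$. Thus $\Lambda(2u,2v)=4\Lambda(u,v)$, whereas homogeneity gives $\Lambda(2u,2v)=2\Lambda(u,v)$. So $\Lambda=0$. By Eqs.(\ref{eq}) and (\ref{coc}),
\[
F(v_1,v_2,v_3,v_4)=F(v_2,v_3)+F(v_1,v_2+v_3)+F(v_1+v_2+v_3,v_4),
\]
which is therefore symmetric in $v_2,v_3$. This is enough symmetry for Leinster's argument \cite{Lei}. For $u+v=u'+v'=\one$, interchanging the middle cells of $[uu',uv',vu',vv']$ gives
\[
F(u,v)+(M(u)+M(v))F(u',v')=F(u',v')+(M(u')+M(v'))F(u,v).
\]
Fix $u',v'$ with $M(u')+M(v')\ne1$. Then $F(u,v)$ is a constant multiple of $M(u)+M(v)-1$, that is, $D=\lambda D_q$ in length two.

Subtracting $\lambda D_q$, we may assume that $F$ vanishes in length two. By Eq.(\ref{eq}) it vanishes in every length $m=2^j$, $j\ge1$. Given $n$, choose such an $m\ge n$. Cut a word of length $nm$ into blocks $P_1,\dots,P_m$ of length $n$, and also into blocks $Q_1,\dots,Q_n$ of length $m$. Then
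\begin{equation}\label{last}
\sum_{i=1}^mF(P_i)=F(|Q_1|,\dots,|Q_n|).
\end{equation}
Since $P_1$ lies inside $Q_1$, the value $F(P_1)$ depends only on $|P_1|$. So $F(P)=\kappa_nM(|P|)$ in length $n$. By Eq.(\ref{last}) and the nonadditivity of $M$, $\kappa_n=0$. This proves (3).

Finally, let $q>0$ and admit null cells $o=(0,t)$, with $F=0$ on sequences of null cells. After the same subtraction, $F$ vanishes on words without null cells. Applying Eq.(\ref{six}) to $[v,o,w,u,u,u]$ and to $[u,u,u,v,o,w]$ gives $F(v,o)=F(v,o,w)=F(o,w)$. This number depends only on $o$, and scaling by $(2,1)$ shows that it is zero. So $F$ again vanishes in all lengths $2^j$, $j\geq1$. Now take $P_1$ arbitrary and $P_2,\dots,P_m$ without null cells in Eq.(\ref{last}). This gives $F(P_1)=0$.
\hfill\qed

\begin{Rem}
The values $q=0,1$ must be excluded. The Shannon entropy of $A$ satisfies (R1)--(R3) for $q=1$, and that of $B$ satisfies them for $q=0$. Theorem \ref{simple} complements Leinster's theorem, which keeps (R2) and weakens (R3).
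\end{Rem}

\section{Conclusions}\label{sec6}
For strictly positive distributions, positivity and a strictly increasing grouping rule of unspecified form determine Tsallis relative entropy, up to its order, its direction and an increasing change of scale. The same two conditions determine the family $\mathcal T_k$ for every $k\ge2$. If the first of two distributions may contain zeros and adjacent null outcomes may be merged, exactly the strictly increasing functions of $D_q(A|B)$ with $q>0$ that vanish at $0$ remain. Symmetry is a conclusion in each case, and no regularity is assumed.

When the weights of the generalized Hobson's axiom are prescribed and $q\ne0,1$, its additivity condition implies its other two conditions.

\end{document}
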